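\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Learning Product Graphs by Smoothness Minimization:\\ A Tradeoff Between Sample Size and\\ Semidefinite Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Product graphs have few parameters, which should make them learnable from few smooth signals. Lodhi and Bajwa cast graph learning as a linear program, but their extension to Kronecker and strong products is nonconvex. This paper studies the price of restoring convexity. It considers every conic program that minimizes smoothness plus a data-independent penalty over trace-bounded Laplacians and returns its minimizer. The unknown graph is a Kronecker or strong product of a fixed number $K$ of factors. Each factor has $m$ nodes and is a two-lift of a known expander whose degree $d$ is at least polylogarithmic in $m$. With polynomially many semidefinite constraints of order at most $\ell\le(md)^{\lfloor K/2\rfloor}$, exact recovery is shown to require $d^{2K}/\ell$ signals up to logarithmic factors, and an explicit program attains this. Since $d^{2K}$ signals are needed when no product structure is assumed, linear and second-order cone programs of polynomial size gain only logarithms from the structure. For sample sizes between a polylogarithm and $d^{2K}$ divided by a polylogarithm, their $\ell_1$ error is asymptotically at least that of the empty graph. In contrast, learning the factors separately and multiplying them succeeds from one signal when $d$ is small enough. The lower bounds use no complexity assumption.
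\end{abstract}

\section{Introduction}
Graph signal processing analyzes data through a graph that describes how its coordinates interact. When this graph is unknown, it is commonly estimated by searching for a graph on which the observed signals are smooth \cite{dong,kalofolias,egilmez}. Multiway data suggest restricting the search to Kronecker, Cartesian or strong products of small factor graphs \cite{sandryhaila}.

Lodhi and Bajwa \cite{lodhi} put forward two ideas in this setting. The first is that smoothness minimization can be posed as a linear program. The second is that product structure multiplies the effective number of observations. For Cartesian products the two ideas are compatible, since the Laplacian is linear in the factors. For Kronecker and strong products their problem is nonconvex, and they turn to block coordinate descent.

One may hope that this is only a matter of formulation. Auxiliary variables and additional constraints often turn a multilinear problem into a convex one with the same solution on typical data. Our objective is to find out whether any such reformulation keeps the statistical benefit of the product structure, and how complex it has to be.

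\subsection{Prior work}
Three lines of work are relevant. The first designs estimators for product graphs. Besides \cite{lodhi}, convex formulations for Cartesian products appear in \cite{kadambari,shicart}. For Kronecker and strong products, Shi and Mishne \cite{shikron} alternate over the factors of a penalized likelihood, which is again nonconvex. These works give algorithms and upper bounds, and do not rule out convex formulations. The linear program of \cite{lodhi} does need further constraints: its feasible set is a simplex, so its exact minimizer is generically a single edge (compare \cite{kalofolias}). We do not use the error bounds stated in \cite{lodhi}.

The second line relates sample size to the choice of convex relaxation. Chandrasekaran and Jordan \cite{cj} show that more data can compensate for a weaker relaxation. Mu et al.\ \cite{mu} prove that one particular tensor relaxation is suboptimal, and improve it by a balanced unfolding that we also use. These results analyze specific relaxations.

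The third line bounds all formulations of a given size by factorizing their slack matrices \cite{yannakakis,gpt}. There are strong recent bounds for worst-case combinatorial objectives \cite{kotharilin,boundedind}, and bounds for linear programs that refute random constraint satisfaction problems \cite{bcr}. Closest to our work are Fawzi \cite{fawzi} and Song and Parrilo \cite{song}. They show that a set containing the density matrices has large Gaussian width if it is described by few linear, respectively few small semidefinite, constraints. We borrow their idea of correlating the slack with a polynomial and bounding the factors by hypercontractivity.

Those width bounds do not apply here directly. The cost matrix is a sample covariance, possibly of rank one, whose law depends on the unknown graph. Moreover, the feasible set of an approximate estimator need not contain any true graph. We handle the first point with a matrix chaos inequality. For the second, we compare the program's own solutions on two data sets that share most of their randomness.

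\subsection{Our contributions}
We work with products of $K$ factors, each of degree $d$ on $m$ nodes, drawn from the two-lift family of Sec.~\ref{sec:model}. The product has $n=m^K$ nodes, and $M$ signals are observed.

Our main result is that a program with semidefinite blocks of order $\ell$ recovers Kronecker or strong products exactly only if $M\ell\gtrsim d^{2K}$. This holds up to logarithmic factors, for polynomially many blocks and $d$ at least polylogarithmic (Theorem~\ref{th:exact}). We match the bound for every $\ell\le(md)^{\lfloor K/2\rfloor}$ (Theorem~\ref{th:upper}). In this range the product structure is therefore worth a factor $\ell$ in sample size. For linear and second-order cone programs we also rule out approximate recovery, once $M$ exceeds a polylogarithm (Theorem~\ref{th:approx}). Finally, the obstruction disappears if the factors are learned separately, or if the product is Cartesian (Theorem~\ref{th:factor}). Table~\ref{tab} summarizes the results.

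The lower bounds concern the minimizer of a single program. They do not cover rounding, or solving several programs and combining the answers. Theorem~\ref{th:factor} shows that a restriction of this kind is necessary.

\begin{table}[h]
\centering
\caption{Signals for exact recovery on the two-lift family, up to logarithmic factors and rounding up to one}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Product & Procedure & Signals\\ \hline
Kronecker, strong & any estimator, product structure not assumed & $d^{2K}$ necessary\\
Kronecker, strong & one linear or second-order cone program of polynomial size & $d^{2K}$ necessary and sufficient\\
Kronecker, strong & one program of polynomial size, blocks of order $\ell\le(md)^{\lfloor K/2\rfloor}$ & $d^{2K}/\ell$ necessary and sufficient\\
Kronecker, strong & $K$ factor-wise linear programs, then multiply & $d^{2K}/(md)^{K-1}$ sufficient\\
Cartesian & one linear program & $d^2/m^{K-1}$ sufficient\\ \hline
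\end{tabular}
\end{table}

\subsection{Notation and organization}
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\ip{X}{Y}=\tr(X^TY)$. For a random scalar or matrix, $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. Standard basis vectors are $\epsilon_1,\epsilon_2,\dots$, and $J=\one\one^T/n$. The number of factors $K\ge2$ is fixed. The positive constants $c,C$ depend only on $K$ and may change from line to line.

Sec.~\ref{sec:model} describes the graphs and signals, and Sec.~\ref{sec:programs} defines the programs. The lower and upper bounds are stated in Secs.~\ref{sec:lower} and~\ref{sec:upper}, and Sec.~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{Probabilistic Problem Formulation}\label{sec:model}
\subsection{Factor graphs}
Let $H$ be the adjacency matrix of a known simple $d$-regular graph on $m/2$ nodes with edge set $\cE$, so that $|\cE|=md/4$. We assume throughout that
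\begin{equation}\label{eq:assume}
d\ge C_0\log m,\qquad\text{and all eigenvalues of $H$ but one lie in }[-d/3,d/3],
\end{equation}
where $C_0=C_0(K)$ is sufficiently large. The complete graph and non-bipartite Ramanujan graphs of such degree are examples.

For $\vartheta\in\{\pm1\}^{\cE}$, let $H_\vartheta$ be $H$ with each edge $e$ given the sign $\vartheta_e$. The associated \emph{two-lift} \cite{bilu} has adjacency matrix
\[
W(\vartheta)=H\otimes P_0+H_\vartheta\otimes P_1,\qquad
P_0=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
P_1=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
Thus each node is doubled, and each edge is replaced by a parallel or a crossed pair of edges. The result is a simple $d$-regular graph on $m$ nodes. Put $\kappa=3\sqrt{d\log m}$ and
\[
\Theta=\{\vartheta:\ \|H_\vartheta\|\le\kappa,\ \ |(H_\vartheta^2)_{ab}|\le\kappa\text{ for all }a\ne b\}.
\]
Then $\Theta=-\Theta$. By \eqref{eq:tropp} below and a union bound, $\Theta$ contains at least a fraction $1-1/m$ of all sign vectors.

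\subsection{Product graphs and signals}
Set $\tau=0$ for the Kronecker product and $\tau=1$ for the strong product. Let $\delta=d+\tau$ and $\Delta=\delta^K$, so that $\Delta\le n$. For $\theta=(\theta^1,\dots,\theta^K)\in\Theta^K$, define
\[
V_k=\frac{W(\theta^k)+\tau I}{\delta},\qquad V=V_1\otimes\dots\otimes V_K,\qquad L=I-V.
\]
Then $L$ is the Laplacian of the product graph with every edge given weight $1/\Delta$. Its adjacency matrix $W$ is the off-diagonal part of $V$, and $\|W\|_1=\tr L\le n$.

As in \cite{dong,lodhi}, the signals $x_1,\dots,x_M$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=L^\dagger$. Their sample covariance is $S=M^{-1}\sum_tx_tx_t^T$. Their mean Dirichlet energy on a candidate Laplacian $X$ is $\ip{S}{X}$.

\begin{remark}\label{rem:blind}
Without the product assumption, order $\Delta^2$ signals are necessary for exact recovery. Indeed, switching the endpoints of two edges changes $L$ by $O(1/\Delta)$ in Frobenius norm. The nonzero eigenvalues of $L$ lie in $[1/2,3/2]$ (Lemma~\ref{lem:basic}), so the two laws of the data have Kullback--Leibler divergence $O(M/\Delta^2)$.
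\end{remark}

\section{Graph Learning as a Conic Program}\label{sec:programs}
Let $\cL$ be the set of $n\times n$ graph Laplacians of trace at most $n$. An \emph{$(r,\ell)$-program} is a problem
\begin{equation}\label{eq:program}
\min_{(X,y)\in\mathcal A}\ \ip{S}{X}+\psi^Ty\qquad\text{s.t.}\quad G_i(X,y)\succeq0,\quad i=1,\dots,r,
\end{equation}
in which every feasible $X$ belongs to $\cL$. Here $y$ is a vector of auxiliary variables of any length, and $\mathcal A$ is an affine space. Each $G_i$ is an affine map into the symmetric matrices of some order at most $\ell$. The objects $\mathcal A$, $\psi$ and $G_i$ may depend on $H$, $K$, $M$ and the type of product, but not on the signals. Their coefficients are arbitrary real numbers.

We assume that the minimum is attained for every $S\succeq0$, and that a minimizer $(\hL,\hy)$ is selected as a measurable function of $S$. The estimate is $\hL$, and $\hW$ is its adjacency matrix. We write $\Lambda=\log(rn)$.

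Linear programs are the case $\ell=1$. Second-order cone programs, including those with quadratic penalties, can be written with $\ell=2$. Nuclear norms of $n\times n$ matrices and geometric means of their eigenvalues can be written with $\ell=O(n)$ \cite{btn}. Logarithmic penalties are covered only through such semidefinite substitutes.

\section{Lower Bounds for Kronecker and Strong Graphs}\label{sec:lower}
In this section $\theta$ is uniform on $\Theta^K$. The bounds thus hold on average over the family, and hence in the worst case.

\subsection{Exact recovery}
Our first theorem, proved in Appendix~\ref{app:exact}, applies to every $M\ge1$.

\begin{theorem}\label{th:exact}
Assume \eqref{eq:assume}, and consider either the Kronecker or the strong product. There is $c=c(K)>0$ such that every $(r,\ell)$-program with $\Pr(\hL=L)\ge1-c$ satisfies
\[
M\ell+\min\{\ell^2,\Delta\}\ \ge\ \frac{c\,\Delta^2}{\Lambda^{K+2}}.
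\]
In particular, $M\ell\ge c\Delta^2/(2\Lambda^{K+2})$ whenever $\ell\le M$ or $\Delta\ge2\Lambda^{K+2}/c$.
\end{theorem}

For $\ell\le2$ and $r$ polynomial in $n$, this is the requirement of Remark~\ref{rem:blind} up to logarithms. No choice of polynomially many linear or second-order cone constraints extracts more from the product structure.

\subsection{Approximate recovery}
A program might miss $L$ and still come close to it. The next theorem, proved in Appendix~\ref{app:approx}, excludes this for small blocks.

\begin{theorem}\label{th:approx}
Assume \eqref{eq:assume}, and consider either the Kronecker or the strong product. Every $(r,\ell)$-program satisfies
\[
\frac1n\,\E\|\hW-W\|_1\ \ge\ \Big(\frac d\delta\Big)^K-\varepsilon,\qquad\text{where}\quad
\varepsilon^2=C\ell\Lambda^{K+4}\Big(\frac{\sqrt M}{\Delta}+\frac1{\sqrt\Delta}+\frac\ell M\Big).
\]
For the Kronecker product, the expected sum of the entries of $\hW$ over the support of $W$ is at most $(1+\varepsilon)n/2$.
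\end{theorem}

Suppose that $\ell\le2$, that $r$ is polynomial in $n$, and that $\log^{K+4}n\ll M\ll\Delta^2/\log^{2K+8}n$ and $\Delta\gg\log^{2K+8}n$. Then $\varepsilon\to0$, so the error is asymptotically at least that of the empty graph. If the program imposes $\tr X=n$, as in \cite{lodhi}, then for Kronecker products asymptotically at least half of the learned weight falls on non-edges, in expectation.

\section{Programs That Learn Product Graphs}\label{sec:upper}
\subsection{A program with prescribed block size}
For $e=\{a,b\}\in\cE$, put
\[
E_e=\frac{(\epsilon_a\epsilon_b^T+\epsilon_b\epsilon_a^T)\otimes P_1}{\delta},\qquad
\bar V=\frac{H\otimes P_0+\tau I}{\delta}.
\]
These matrices are mutually orthogonal, and $V_k=\bar V+\sum_e\theta^k_eE_e$. For a nonempty set $\cK\subseteq\{1,\dots,K\}$ and $\be=(e_k)_{k\in\cK}\in\cE^{\cK}$, let $\Phi_{\cK,\be}$ be the Kronecker product with $E_{e_k}$ in each position $k\in\cK$ and $\bar V$ elsewhere. Define
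\[
X(y)=I-\bar V^{\otimes K}-\sum_{\cK,\be}y_{\cK,\be}\Phi_{\cK,\be}.
\]
Then $L=X(y^*)$, where $y^*_{\cK,\be}=\prod_{k\in\cK}\theta^k_{e_k}$.

Arrange $y_{\cK,\cdot}$ as a matrix, with rows indexed by the first $\lfloor|\cK|/2\rfloor$ coordinates of $\be$ and columns by the others. Let
\[
p_\cK=\min\big\{\max\{\lfloor\ell/2\rfloor,1\},\ |\cE|^{\lfloor|\cK|/2\rfloor}\big\}.
\]
Partition the rows and the columns into groups of sizes between $p_\cK/2$ and $p_\cK$. This cuts the matrix into tiles. The \emph{tiled program} minimizes $\ip{S}{X(y)}$ subject to $X(y)\in\cL$ and, for every tile $Y$,
\begin{equation}\label{eq:tile}
\begin{bmatrix}Y_1&Y\\Y^T&Y_2\end{bmatrix}\succeq0\quad\text{for some }Y_1,Y_2\text{ with unit diagonals}.
\end{equation}
For a $1\times1$ tile we write this as $-1\le Y\le1$. The following guarantee is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{th:upper}
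Assume \eqref{eq:assume}, consider either the Kronecker or the strong product, and let $1\le\ell\le(md)^{\lfloor K/2\rfloor}$. The tiled program is an $(r,\ell)$-program with $r\le Cn^2$. If $M\ell\ge C\Delta^2\log^2(nM)$, then for every $\theta\in\Theta^K$ it returns $L$ with probability at least $1-1/n$.
\end{theorem}

\begin{remark}
Some dependence on $\log r$ in Theorem~\ref{th:exact} is unavoidable. Replace \eqref{eq:tile} by membership in the convex hull of the rank-one sign matrices. This shrinks the feasible set and keeps $y^*$ feasible. It gives a linear program with at most $Cn^22^\ell$ inequalities and the same guarantee.
\end{remark}

\subsection{Factor-wise programs and Cartesian graphs}
The $k$-th \emph{factor-wise program} replaces $V_k$ by $\bar V+\sum_ey_eE_e$ and every other factor by $\bar V$. It then minimizes the Dirichlet energy over $y\in[-1,1]^\cE$. This is one block update in the manner of \cite{lodhi}, over the convex hull of the two-lifts. The next theorem is proved in Appendix~\ref{app:factor}.

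\begin{theorem}\label{th:factor}
Assume \eqref{eq:assume}. For every $\theta\in\Theta^K$, each of the following holds with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] For the Kronecker or strong product, if $M(md)^{K-1}\ge C\Delta^2\log^2(nM)$, then the factor-wise programs return $\theta^1,\dots,\theta^K$.
\item[(b)] Let the signals instead come from the Cartesian product, with $\tau=0$ and $L=I-K^{-1}\sum_kI\otimes\dots\otimes V_k\otimes\dots\otimes I$. If $Mm^{K-1}\ge Cd^2\log^2(nM)$, then the single linear program obtained by relaxing all signs to $[-1,1]$ returns $L$.
\end{enumerate}
\end{theorem}

\subsection{Comparison of sample complexities}
Take $K=2$ and $d$ of order $m^{1/3}/\log m$. One signal suffices for the factor-wise programs. Every linear or second-order cone program of polynomial size needs $m^{4/3}$ signals for exact recovery, up to logarithms. A linear program that succeeds from one signal must have $e^{cd}$ inequalities.

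For dense factors, take $H$ complete. Up to logarithms, the factor-wise programs use $m^2$ signals, while linear programs of polynomial size need $m^{2K}$. Polynomially many blocks of order $O(n)$ still need $m^K$ signals. Hence for $K\ge3$, even semidefinite constraints as large as the full Laplacian lose a polynomial factor.

\section{Conclusion}\label{sec:conc}
On Kronecker and strong products of two-lifts, a single smoothness program of polynomial size saves a factor in sample size equal to its semidefinite block order. This holds for exact recovery, up to logarithms, for block orders up to $(md)^{\lfloor K/2\rfloor}$. The nonconvex step in \cite{lodhi} therefore cannot be replaced by a small linear program without giving up nearly all the benefit of the product structure. We have not determined the exact logarithmic factors, or the tradeoff for larger blocks. For growing $\ell$, Theorem~\ref{th:approx} reaches only $M\approx\Delta^2/\ell^2$, and we do not know whether this is sharp.

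\appendices
\section{Auxiliary Results}
We use two standard inequalities. First, let $X_i$ be fixed $d_1\times d_2$ matrices, and let $\xi_i$ be independent standard Gaussians or uniform signs. With $v^2=\max\{\|\sum_iX_iX_i^T\|,\|\sum_iX_i^TX_i\|\}$, we have \cite{tropp}
\begin{equation}\label{eq:tropp}
\Pr\Big(\Big\|\sum_i\xi_iX_i\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/(2v^2)},
\quad\text{and hence}\quad
\Big\|\sum_i\xi_iX_i\Big\|_{L^q}\le Cv\sqrt{q+\log(d_1+d_2)}.
\end{equation}
Second, a polynomial $f$ of degree $k$ in such variables satisfies the hypercontractive bound $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$ for $q\ge2$ \cite{odonnell}. We also use that $\operatorname{Cov}(g^TXg,g^TYg)=2\tr(XY)$ for symmetric $X,Y$ and a standard Gaussian vector $g$.

Primes denote quantities built from a second parameter $\theta'$. Both lower bounds test the estimate against the sign pattern
\[
B=(2H_{\theta^1}\otimes P_1)\otimes\dots\otimes(2H_{\theta^K}\otimes P_1).
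\]

\begin{lemma}\label{lem:basic}
Let $\theta,\theta'\in\Theta^K$.
\begin{enumerate}
\item[(i)] The eigenvalues of $L$ on $\one^\perp$ lie in $[1/2,3/2]$.
\item[(ii)] $\|L-L'\|_F^2\le2n/\Delta$ and $|\ip{\Sigma-\Sigma'}{L'-L}|\le8n/\Delta$.
\item[(iii)] $\|\Sigma-\Sigma'\|_\infty\le5/\Delta$, and each column of $\Sigma^{1/2}-\Sigma'^{1/2}$ has norm at most $2/\sqrt\Delta$.
\item[(iv)] $B$ has entries in $\{0,\pm1\}$ and zero diagonal, and $B\one=0$. Moreover, $\ip{W}{B}=n(d/\delta)^K$, $\|B\|_F^2\le2^Kn\Delta$ and $\|B\|\le(2\kappa)^K$.
\item[(v)] If $\theta$ is uniform on $\Theta^K$, then $\E B=0$, and $\|\ip{B}{U}\|_{L^q}\le Cq^{K/2}\|U\|_F$ for every fixed $U$ and $q\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $V_k=A_0\otimes P_0+A_k\otimes P_1$, where $A_0=(H+\tau I)/\delta$ and $A_k=(H_{\theta^k}+\tau I)/\delta$. We have $\|A_k\|\le\lambda:=(\kappa+2)/\delta$, and $\lambda$ is as small as we wish when $C_0$ is large. By \eqref{eq:assume}, each $V_k$ has a simple eigenvalue $1$ and all other eigenvalues in $[-1/2,1/2]$. The same then holds for $V$, which gives (i).

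The entries of $V$ lie in $\{0,1/\Delta\}$, and its columns have norm $\Delta^{-1/2}$. Together with $\Sigma-\Sigma'=\Sigma(L'-L)\Sigma'$, this gives (ii).

For (iii), use $\Sigma=I+V-2J+V\Sigma V$ and $\|V\Sigma V\|_\infty\le2/\Delta$. Also $\Sigma^{1/2}=I-J+f(V)V$, where $f(1)=0$ and $f(x)=((1-x)^{-1/2}-1)/x\in[0,1]$ for $|x|\le1/2$.

Part (iv) is a computation in each factor, using that $2H_{\theta^k}\otimes P_1$ equals $1$ on the edges of $W(\theta^k)$.

In (v), the mean vanishes because $\Theta=-\Theta$. As a function of the signs, $B$ is a multilinear polynomial of degree $K$. Its matrix coefficients are orthogonal, with squared Frobenius norm $8^K$. Apply hypercontractivity on the whole cube, and then condition on $\Theta^K$, which has probability at least $2^{-K}$.
\end{proof}

The next lemma follows the decoupling and iterated Khintchine argument of \cite{hp}.

\begin{lemma}\label{lem:chaos}
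Let $z_1,\dots,z_N$ be independent $\mathcal N(0,\Omega)$ vectors in $\mathbb R^n$. Let $D_{uv}=D_{vu}$ be symmetric $\ell\times\ell$ matrices, and put
\[
\alpha=\Big\|\sum_{u,v}D_{uv}^2\Big\|^{1/2},\qquad
\beta=\Big\|\sum_{u,v}\epsilon_u\epsilon_v^T\otimes D_{uv}\Big\|.
\]
Then $\beta\le\alpha\sqrt\ell$, and for $q\ge\max\{2,\log(Nn\ell)\}$,
\[
\Big\|\sum_{t,u,v}(z_{tu}z_{tv}-\Omega_{uv})D_{uv}\Big\|_{L^q}\le Cq\|\Omega\|(\alpha\sqrt N+\beta).
\]
\end{lemma}
\begin{proof}
The first claim follows from $\beta^2\le\tr\sum D_{uv}^2$. For the second, write $z_t=\Omega^{1/2}g_t$ and absorb $\Omega^{1/2}$ into the indices $u,v$ of $D_{uv}$. This multiplies $\alpha$ and $\beta$ by at most $\|\Omega\|$, so we may assume $\Omega=I$.

Subtracting an independent copy of the sum can only increase its $L^q$ norm. Since $D_{uv}=D_{vu}$, the difference equals $\sum(g_{tu}+g'_{tu})(g_{tv}-g'_{tv})D_{uv}$, which has the law of $2\sum g_{tu}g'_{tv}D_{uv}$. Given $g$, \eqref{eq:tropp} bounds its $L^q$ norm by $C\sqrt q\,\|X\|$, where $X$ is the vertical stack, over $(t,v)$, of the matrices $\sum_ug_{tu}D_{uv}$. The matrix $X$ is a Gaussian series in the $g_{tu}$, and its two variance parameters are $N\alpha^2$ and $\beta^2$. Apply \eqref{eq:tropp} again.
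\end{proof}

We next record the factorization principle of \cite{yannakakis,gpt} in the form we need.

\begin{lemma}\label{lem:dual}
Let $\operatorname{val}(S)$ be the optimal value of \eqref{eq:program}. There are measurable maps $F_i(S)\succeq0$ such that every feasible $(X,y)$ satisfies
\[
\ip{S}{X}+\psi^Ty-\operatorname{val}(S)=\sum_{i=1}^r\tr\big(F_i(S)G_i(X,y)\big).
\]
\end{lemma}
\begin{proof}
Fix a relative interior point of the feasible set. The kernel of $G_i$ at that point is annihilated by $G_i$ on the whole feasible set, and hence on its affine hull. Restrict to this hull and compress each $G_i$ to the orthogonal complement of that kernel. The resulting equivalent program is strictly feasible. Conic duality \cite{btn} gives optimal multipliers, for which the Lagrangian is constant and equal to $\operatorname{val}(S)$. Extend them by zero on the kernels. The set of optimal multipliers depends semialgebraically on $S$, so it has a measurable selection.
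\end{proof}

The last lemma says that a function with such a factorization correlates only weakly with a certain statistic.

\begin{lemma}\label{lem:key}
Let $N,\ell\le n^2$. Let $\omega=(\theta,g_1,\dots,g_N)$ have independent components, with $\theta$ uniform on $\Theta^K$ and $g_t\sim\mathcal N(0,I_n)$. Let $\omega'$ be an independent copy. Put $z_t=L^{1/2}g_t$ and
\[
T=\sum_{t=1}^N\ip{z_tz_t^T-L}{B'}.
\]
Suppose that $s=\sum_{i=1}^r\tr(F_i(\omega)G_i(\omega'))$ is square integrable, where $F_i,G_i\succeq0$ have order at most $\ell$. Then
\[
|\E[sT]|\le C\Lambda^{K/2+1}\big(\sqrt{N\ell}+\min\{\ell,\sqrt\Delta\}\big)\big(\E s+n^{-10}\|s\|_{L^2}\big).
\]
\end{lemma}
\begin{proof}
Assume $s\ne0$, and let $q=60\Lambda$ and $\eta=e^{-q/2}\|s\|_{L^2}$. Fix one block and drop its index.

\emph{Normalization.} Compress $F$ and $G$ to the range of $\E[G/(1+\tr G)]$. This does not change $\tr(FG)$, almost surely. It makes $F$ integrable, since $\E[\tr(FG)/(1+\tr G)]\le\E s$. Compress again to the range of $\E F$, and apply mutually inverse congruences so that $\E F=I$. Now $\tr G\le\E[s\mid\omega']$, so $\|G\|_{L^2}\le\|s\|_{L^2}$. With $\Gamma=\E G+\eta I$, replace $(F,G)$ by $(\Gamma^{1/2}F\Gamma^{1/2},\Gamma^{-1/2}G\Gamma^{-1/2})$. We obtain
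\begin{equation}\label{eq:normal}
\E G\preceq I,\qquad\|G\|_{L^2}\le e^{q/2},\qquad\E\tr F\le\E\tr(FG)+\ell\eta.
\end{equation}

\emph{Chaos parameters.} Let $D_{uv}=\E[B'_{uv}G]$. Then
\[
Y:=\E[TG\mid\omega]=\sum_{t,u,v}(z_{tu}z_{tv}-L_{uv})D_{uv}.
\]
For a unit vector $w$, put $f_j=\epsilon_j^TGw$. Since $2|f_j|\le G_{jj}+w^TGw$, \eqref{eq:normal} gives $\|f_j\|_{L^1}\le1$. Also $\|f_j\|_{L^2}\le e^{q/2}$. By interpolation,
\[
\|f_j\|_{L^{q/(q-1)}}\le\|f_j\|_{L^1}^{1-2/q}\|f_j\|_{L^2}^{2/q}\le e.
\]
H\"older's inequality and Lemma~\ref{lem:basic}(v) now give
\[
\|\E[f_jB']\|_F=\sup_{\|U\|_F=1}\E[f_j\ip{B'}{U}]\le Cq^{K/2}.
\]
Since $\sum_{u,v}\|D_{uv}w\|^2=\sum_j\|\E[f_jB']\|_F^2$, we conclude that $\alpha\le C\sqrt\ell\,q^{K/2}$, and hence $\beta\le C\ell q^{K/2}$. Moreover, $\pm B'\otimes G\preceq(2\kappa)^KI\otimes G$. Taking expectations gives $\beta\le(2\kappa)^K\le C\sqrt\Delta\,q^{K/2}$.

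\emph{Conclusion.} Apply Lemma~\ref{lem:chaos} given $\theta$, and then Markov's inequality. We get $\Pr(\|Y\|>t_0)\le e^{-q}$, where
\[
t_0=Cq^{K/2+1}\big(\sqrt{N\ell}+\min\{\ell,\sqrt\Delta\}\big)\ge1.
\]
On $\{\|Y\|\le t_0\}$ we have $|\E[\tr(FG)T\mid\omega]|=|\tr(FY)|\le t_0\tr F$. On the complement we use $\tr(FG)\le s$ and H\"older's inequality. Therefore
\[
|\E[\tr(FG)T]|\le t_0\big(\E\tr(FG)+\ell\eta\big)+e^{-q/4}\|s\|_{L^2}\|T\|_{L^4}.
\]
By hypercontractivity, $\|T\|_{L^4}\le C\sqrt{Nn\Delta}\le Cn^2$. Sum over the $r$ blocks and use $e^{-q/4}=(rn)^{-15}$.
\end{proof}

In both lower bounds we realize the signals as $x_t=\Sigma^{1/2}g_t$. Since $\Sigma^{1/2}L^{1/2}=I-J$ and $B'\one=0$, every fixed symmetric matrix $X$ satisfies
\begin{equation}\label{eq:cov}
\E\Big[T\sum_{t=1}^N\ip{x_tx_t^T-\Sigma}{X}\ \Big|\ \theta,\theta'\Big]=2N\ip{X}{B'}.
\end{equation}

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}
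We may assume $M,\ell\le\Delta^2\le n^2$. Use the setting of Lemma~\ref{lem:key} with $N=M$, and let $\gamma=\Pr(\hL\ne L)$. Call $\theta$ \emph{good} if $\Pr(\hL=L\mid\theta)\ge1/2$. Let $\chi(\omega)$ be the indicator that $\theta$ is good and $\hL=L$, and let $\chi'=\chi(\omega')$. By Markov's inequality, $\Pr(\chi=0)\le3\gamma$.

For good $\theta$, let $\varphi(\theta)$ be the minimum of $\psi^Ty$ over all $y$ for which $(L,y)$ is feasible. It equals $\psi^T\hy$ whenever $\hL=L$. Define
\[
s_0(\theta,\theta')=\ip{\Sigma}{L'-L}+\varphi(\theta')-\varphi(\theta),\qquad
Z=\ip{S-\Sigma}{L'-L},\qquad s=\chi\chi'(s_0+Z),
\]
with $s_0=0$ unless both parameters are good. By Lemma~\ref{lem:dual}, $s$ has the form required in Lemma~\ref{lem:key}, with factors $\chi F_i(S)$ and $\chi'G_i(\hL',\hy')$.

\emph{The slack is small.} Given $\theta,\theta'$, Lemma~\ref{lem:basic}(i),(ii) and hypercontractivity give
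\[
\|Z\|_{L^4}\le C\sqrt{n/(\Delta M)}\le Cn/\Delta.
\]
For good $\theta,\theta'$, optimality implies $s_0+Z\ge0$ on the event $\{\chi=1\}$, which has conditional probability at least $1/2$. Hence $s_0\ge-Cn/\Delta$. On the other hand,
\[
s_0(\theta,\theta')+s_0(\theta',\theta)=\ip{\Sigma-\Sigma'}{L'-L}\le8n/\Delta.
\]
Thus $|s_0|\le Cn/\Delta$ and $\|s\|_{L^2}\le Cn/\Delta$. Lemma~\ref{lem:key} yields
\begin{equation}\label{eq:up}
|\E[sT]|\le C\Lambda^{K/2+1}\big(\sqrt{M\ell}+\min\{\ell,\sqrt\Delta\}\big)\,n/\Delta.
\end{equation}

\emph{The correlation is large.} By \eqref{eq:cov} and Lemma~\ref{lem:basic}(iv),(v),
\[
\E[ZT]=2\,\E\ip{L'-L}{B'}=-2n(d/\delta)^K.
\]
Since $\|T\|_{L^4}\le C\sqrt{Mn\Delta}$, we also have
\[
|\E[(1-\chi\chi')ZT]|\le\sqrt{6\gamma}\,\|Z\|_{L^4}\|T\|_{L^4}\le C\sqrt\gamma\,n.
\]
Finally, put $U_\theta=\E[\chi\sum_t(z_tz_t^T-L)\mid\theta]$. For $\|U\|_F=1$, the variable $\ip{\sum_t(z_tz_t^T-L)}{U}$ has conditional mean zero and variance at most $CM$. By Cauchy--Schwarz, $\|U_\theta\|_F\le C\sqrt M$. Lemma~\ref{lem:basic}(v) then gives
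\[
|\E[\chi\chi's_0T]|=|\E[\chi's_0\ip{U_\theta}{B'}]|\le C\sqrt M\,n/\Delta.
\]
If $\gamma$ is below a sufficiently small constant, these three estimates give $|\E[sT]|\ge cn-C\sqrt M\,n/\Delta$. Compare with \eqref{eq:up} and square. \qed

\section{Proof of Theorem~\ref{th:approx}}\label{app:approx}
Let $\rho=\E\ip{\hW}{B}/n$. It suffices to prove $|\rho|\le\varepsilon$. Indeed, $\|\hW-W\|_1\ge\ip{W-\hW}{B}$ gives the first claim. For the Kronecker product, $B=1$ on the support of $W$. The sum of $\hW$ over that support is therefore at most $(\|\hW\|_1+\ip{\hW}{B})/2$, which gives the second claim.

Put $\sigma=\sqrt M/\Delta+\Delta^{-1/2}+\ell/M$. Since $|\rho|\le1$, we may assume $\sigma\le1$. Then $N=\lceil\sigma M\rceil$ satisfies $\ell\le N\le M\le n^2$ and $N\le2\sigma M$.

\emph{The coupling.} Draw $\theta,\theta'$ independently. Let $x_t=\Sigma^{1/2}g_t$ and $x'_t=\Sigma'^{1/2}g'_t$, where $g'_t=g_t$ for $t>N$ and the standard Gaussian vectors are otherwise independent. Each data set has the law of the original experiment, and the pair is exchangeable. Define
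\[
s=\ip{S}{\hL'}+\psi^T\hy'-\operatorname{val}(S)\ge0,
\]
and let $s'$ be the same quantity with the data sets exchanged. Then
\[
s+s'=\ip{S-S'}{\hL'-\hL}\le n(\tr S+\tr S'),
\]
so $\|s\|_{L^2}\le Cn^2$. Comparison with a minimizer for $S=0$ gives $\operatorname{val}(0)\le\psi^T\hy\le\operatorname{val}(S)\le\operatorname{val}(0)+n\tr S$. Hence all terms below are integrable.

\emph{The mean slack.} Let $Q=M^{-1}\sum_{t\le N}(x_tx_t^T-\Sigma)$, and define $Q'$ likewise. Then $S-S'=(\Sigma-\Sigma')+R+Q-Q'$, where
\[
R=\frac1M\sum_{t>N}\big(x_tx_t^T-x_t'x_t'^T-\Sigma+\Sigma'\big).
\]
Given $\theta,\theta'$, the entries of $S-\Sigma$ and $R$ are centered Gaussian quadratic forms. By Lemma~\ref{lem:basic}(i),(iii), their variances are at most $C/M$ and $C/(\Delta M)$, respectively. Hypercontractivity with $q$ of order $\log n$ gives
\[
\E\|S-\Sigma\|_\infty\le\frac{C\log n}{\sqrt M},\qquad\E\|R\|_\infty\le\frac{C\log n}{\sqrt{\Delta M}}.
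\]
The estimate $\hL'$ does not involve $g_1,\dots,g_N$, so $\E\ip{Q}{\hL'}=0$. The estimate $\hL$ is a symmetric function of the signals, so $\E\ip{Q}{\hL}=(N/M)\,\E\ip{S-\Sigma}{\hL}$. The same holds with the data sets exchanged. Using $\|\hL\|_1\le2n$ and Lemma~\ref{lem:basic}(iii), we obtain
\begin{equation}\label{eq:mean}
\E s=\tfrac12\E(s+s')\le Cn\log n\Big(\frac1\Delta+\frac1{\sqrt{\Delta M}}+\frac\sigma{\sqrt M}\Big)\le\frac{Cn\Lambda\sigma}{\sqrt M}.
\end{equation}

\emph{The correlation.} Let $T$ be as in Lemma~\ref{lem:key}, and write
\[
s=\ip{Q}{\hL'}+\big[\ip{S-Q}{\hL'}+\psi^T\hy'\big]-\operatorname{val}(S).
\]
The bracket does not involve $g_1,\dots,g_N$, over which $T$ has mean zero. The last term does not involve $\theta'$, over which $T$ also has mean zero. By \eqref{eq:cov},
\[
\E[sT]=\frac{2N}M\,\E\ip{\hL'}{B'}=-\frac{2N}M\,n\rho.
\]

Given the shared vectors $(g_t)_{t>N}$, Lemma~\ref{lem:dual} shows that $s$ has the form required in Lemma~\ref{lem:key}. Apply that lemma conditionally and average. The term $n^{-10}\|s\|_{L^2}$ is absorbed by the right side of \eqref{eq:mean}, since $n\sigma/\sqrt M\ge1$. As $\ell\le\sqrt{N\ell}$, we get
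\[
2\sigma n|\rho|\le C\Lambda^{K/2+1}\sqrt{\sigma M\ell}\cdot\frac{n\Lambda\sigma}{\sqrt M}.
\]
This is $\rho^2\le C\ell\Lambda^{K+4}\sigma$. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
There are at most $(1+|\cE|)^K\le n^2$ variables $y_{\cK,\be}$. Each $\Phi_{\cK,\be}$ has zero diagonal and zero row sums, so $X(y)\in\cL$ amounts to at most $n^2$ linear inequalities. This gives the size bound. The feasible set is compact and contains $y^*$. It remains to show that, on each tile, $y^*$ is the unique maximizer of $\sum y_{\cK,\be}\ip{S}{\Phi_{\cK,\be}}$ under \eqref{eq:tile}.

\emph{Means.} We have $\|E_e\|_F^2=2/\delta^2$, $\|V_k\|_F^2=m/\delta$ and $\|\bar V\|_F^2\ge m/(2\delta)$. Hence
\begin{equation}\label{eq:mu}
\mu_\cK:=\|\Phi_{\cK,\be}\|_F^2\ge c\,(md)^{K-|\cK|}/\Delta^2.
\end{equation}
Since $K-|\cK|+\lfloor|\cK|/2\rfloor\ge\lfloor K/2\rfloor$, either value of the minimum defining $p_\cK$ gives $p_\cK\mu_\cK\ge c\ell/\Delta^2$.

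Let $A_k$ and $\lambda$ be as in the proof of Lemma~\ref{lem:basic}, and write $(A_k^j)_e$ for the entry of $A_k^j$ at the edge $e$. From $\Sigma=\sum_{j\ge0}(V^j-J)$ we get
\[
\frac{y^*_{\cK,\be}\ip{\Sigma}{\Phi_{\cK,\be}}}{\mu_\cK}
=\sum_{j\ge1}\ \prod_{k\in\cK}\theta^k_{e_k}\delta\,(A_k^j)_{e_k}\ \prod_{k\notin\cK}\frac{\ip{V_k^j}{\bar V}}{\|\bar V\|_F^2}.
\]
The term $j=1$ equals one. Each factor with $k\notin\cK$ has modulus at most $\|V_k\|_F/\|\bar V\|_F\le\sqrt2$. The definition of $\Theta$ gives $\delta|(A_k^2)_e|\le\lambda$. The columns of $A_k$ have squared norm $1/\delta$, so $\delta|(A_k^j)_e|\le\lambda^{j-2}$ for $j\ge3$. Therefore
\begin{equation}\label{eq:tail}
\sum_{j\ge2}\delta|(A_k^j)_e|\le3\lambda.
\end{equation}
For large $C_0$ it follows that $y^*_{\cK,\be}\ip{\Sigma}{\Phi_{\cK,\be}}\ge\mu_\cK/2$.

\emph{Fluctuations.} Fix a tile with rows $i$ and columns $j$, and drop the subscript $\cK$. On this tile $y^*_{ij}=\xi_i\xi'_j$ for some signs $\xi_i,\xi'_j$. Let $\zeta_{ij}=y^*_{ij}\ip{S}{\Phi_{ij}}$ and $\tilde\zeta=\zeta-\E\zeta$. Apply Lemma~\ref{lem:chaos} to
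\[
M\begin{bmatrix}0&\tilde\zeta\\\tilde\zeta^T&0\end{bmatrix}.
\]
Orthogonality of the $\Phi_{ij}$ gives $\alpha^2\le p\mu$. After removing the signs, $\beta=\|\sum_{i,j}\Phi_{ij}\otimes\epsilon_i\epsilon_j^T\|$. Up to permutations, this matrix is a submatrix of a Kronecker product whose factors are $\bar V$ or vertical or horizontal stacks of $(E_e)_{e\in\cE}$. Since $\|\bar V\|\le1$ and $\|\sum_eE_e^2\|=d/\delta^2\le1$, we have $\beta\le1$.

The scalar case of Lemma~\ref{lem:chaos} applies to each row sum and column sum of $\tilde\zeta$, with $\beta\le\alpha\le\sqrt{p\mu}$. Take $q=C\log(nM)$, and use Markov's inequality and a union bound. With probability at least $1-1/n$, on every tile, $\|\tilde\zeta\|$ and the moduli of all these sums are at most
\[
Cq\big(\sqrt{p\mu/M}+1/M\big)\le p\mu/16.
\]
The last inequality holds once $Mp\mu\ge Cq^2$, which follows from the hypothesis on $M\ell$.

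\emph{Optimality.} We finish with the Laplacian certificate used for synchronization in \cite{bandeira}. If the tile satisfies \eqref{eq:tile}, then $y^*_{ij}y_{ij}=u_i^Tv_j$ for some unit vectors $u_i,v_j$. Its loss relative to $y^*$ is
\[
\sum_{i,j}\zeta_{ij}(1-u_i^Tv_j)=\frac12\sum_{i,j}\zeta_{ij}\|u_i-v_j\|^2.
\]
Translate all these vectors so that their sum is zero, and let $\nu$ be the sum of their squared norms after translation. The complete bipartite graph on the rows and columns has second Laplacian eigenvalue at least $p/2$. So $\E\zeta$ contributes at least $p\mu\nu/4$ to the last sum. Expanding the squares shows that $\tilde\zeta$ contributes at most $p\mu\nu/8$ in modulus. The loss is thus positive unless $\nu=0$. In that case all the vectors coincide, and $y=y^*$ on the tile. \qed

\section{Proof of Theorem~\ref{th:factor}}\label{app:factor}
(a) The $k$-th program returns $y_e=\operatorname{sign}\ip{S}{\Phi_{\{k\},e}}$. By the argument of Appendix~\ref{app:upper} with $\cK=\{k\}$ and $p=1$, all these signs are correct with probability at least $1-1/n$ once $M\mu_{\{k\}}\ge C\log^2(nM)$. Now use \eqref{eq:mu}.

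(b) The Laplacian is affine in the signs. The program therefore estimates $\theta^k_e$ by the sign of $\ip{S}{\Phi}$, where $\Phi=I\otimes\dots\otimes E_e\otimes\dots\otimes I$ and $\|\Phi\|_F^2=2m^{K-1}/d^2$. Diagonalize the factors other than the $k$-th. On the subspace selected by $I\otimes P_1$ in position $k$, the matrix $L$ splits into $m^{K-1}$ blocks $\nu I-A_k/K$, with $\nu\in[1/K,2]$. By \eqref{eq:tail},
\[
\theta^k_e\ip{\Sigma}{\Phi}
=\frac2d\sum_\nu\sum_{j\ge1}\frac{\theta^k_e(A_k^j)_e}{\nu(K\nu)^j}
\ge\frac2{d^2}\sum_\nu\frac{1-3\lambda}{K\nu^2}\ge c\|\Phi\|_F^2.
\]
Here $\|\Sigma\|\le2K$. By Lemma~\ref{lem:chaos} and a union bound, with probability at least $1-1/n$,
\[
|\ip{S-\Sigma}{\Phi}|\le C\log(nM)\,\|\Phi\|_F/\sqrt M\qquad\text{for all }k,e.
\]
Under the hypothesis on $M$, this is smaller than the mean, so every sign is correct. \qed

\end{document}
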